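\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\ff}{\mathsf f}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{ARIA: Annealed Ridge Allocation and the Exact Efficiency Bound for Online Experiments with Many Gaussian Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surrogate outcomes are cheap enough that an experiment can have about as many of them as it has units. The semiparametric efficiency bound is then out of reach, and we determine the bound that replaces it. We work in a partially linear model with Gaussian errors, $T$ sequentially arriving units, and $p$ Gaussian surrogates with known law and coefficient vectors of bounded norm, where $p/T\to\kappa\in(0,\infty)$. When the two arms have independent surrogates, the normalized minimax risk for the average treatment effect, over all online designs and all estimators, converges to the value of a finite-dimensional control problem. It is attained by annealed ridge allocation (ARIA), which steers assignments with a ridge fit whose penalty decreases over time. The excess over the oracle variance is of order $\kappa^2$ for small $\kappa$, against $\kappa$ for designs that ignore the arriving unit's surrogates. When the arms share their surrogates, coefficients and error variance, the bound is given by an explicit maximum over one scalar. This solves Atkinson's sequential design problem in the proportional regime for Gaussian covariates of known law, and the optimal rule is asymptotically unique.
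\end{abstract}

\section{Introduction}

In an adaptive experiment, units arrive one at a time and each assignment may use everything seen so far. A central use of this freedom is precise estimation of the average treatment effect (ATE). Fan, Wang and Wei (2025) add a pair of surrogate outcomes to each unit, one per arm. Their SLOACI procedure adjusts linearly for the surrogates and learns the Neyman allocation for the residuals. It attains a semiparametric efficiency bound that improves whenever a surrogate is conditionally correlated with its outcome, however weakly.

If every weak surrogate helps and surrogates cost almost nothing, an experimenter will want many of them. Two examples show how this arises.

\begin{example}
Before assigning a participant, a platform asks several language models, under many prompts, to predict the participant's response to each treatment. Each arm receives its own vector of hundreds of predictions. The experiment may have only a thousand participants.
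\end{example}

\begin{example}
A trial converts each patient's baseline record into an embedding with several hundred coordinates. The same vector is used to predict the outcome under both arms.
\end{example}

In both examples the number $p$ of surrogates is comparable to the number $T$ of units, so their coefficients cannot be estimated consistently. However, the surrogates are available before assignment, and what cannot be estimated can still be partly balanced. The basic question is how much precision the best combination of assignment and adjustment can extract from them.

We answer this question exactly when $p/T\to\kappa$, for Gaussian surrogates of known law that enter the outcome linearly with Gaussian errors. \textit{First}, for independent surrogates in the two arms, we find the limiting minimax risk over all online designs and estimators (Theorem~\ref{thm:main}). A single procedure attains it for all error variances and surrogate strengths in a given compact range. \textit{Second}, for shared surrogates with common coefficients and variance, we give a scalar formula and show that the optimal assignment rule is asymptotically unique (Theorem~\ref{thm:shared}). With $p=T/2$ and least squares adjustment, the best online design retains about $86\%$ of the sample, while randomization retains $50\%$. \textit{Third}, in the setting of Theorem~\ref{thm:main}, every design that ignores the arriving unit's surrogates is strictly inefficient (Theorem~\ref{thm:role}). When the surrogates are weak, such a design gains at most a multiple of the fourth power of their correlation with the outcome. The optimal design gains a multiple of its square.

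The difficulty is that the state of the design problem contains a $p\times p$ Gram matrix that does not converge to its mean. Our main observation is that a ridge fit with a suitably moving penalty obeys closed low-dimensional dynamics. Conversely, every design is dominated by a trajectory of these dynamics.

\subsection{Literature review}

One line of work learns the Neyman allocation during the experiment (Hahn et al., 2011; Cook et al., 2024; Fan et al., 2025). Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds for sequential designs under a fixed population. Chen et al.\ (2026) obtain a design-based regret bound of order $\sqrt{p/T}$ for linearly adjusted estimators. These results do not determine the best variance when $p/T\to\kappa>0$.

A second line balances covariates. Atkinson (1982) proposed assigning each unit so as to reduce the variance of the least squares estimator, and Smith (1984) analyzed such rules in fixed dimension. The closest work to ours is Bhat et al.\ (2020), who study the same criterion for covariates of known elliptical law. They replace the sample covariance matrix by the population one and obtain a two-dimensional dynamic program. That replacement is accurate for $p\ll T$; we solve the Gaussian problem without it. Kallus (2018), Harshaw et al.\ (2024) and Cytrynbaum (2026) study balance when all covariates are seen in advance, and Arbour et al.\ (2022) give an online design based on discrepancy.

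Our arguments use several known ideas. Ridge regression in the proportional regime was shown to be minimax by Dicker (2016) and was studied for randomized experiments by Wager et al.\ (2016). Our pilot estimator of surrogate strength is a moment estimator in the manner of Dicker (2014). Following a resolvent along characteristics as rank-one terms are added goes back to Marchenko and Pastur (1967), and Hamilton--Jacobi equations describe other high-dimensional limits (Mourrat, 2021). The fluid limit argument is standard (Darling and Norris, 2008). To our knowledge, the controlled characteristics and the matching converse are new.

Section~\ref{sec:method} sets up the problem and describes ARIA. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses their limits. All proofs are in the supplementary material.

\section{Methodology}\label{sec:method}

\subsection{Formulation of the data collection mechanism}

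Unit $t$ has covariates $X_t\in[0,1]^d$, pre-treatment surrogates $S_t(0),S_t(1)\in\R^p$ and potential outcomes $Y_t(0),Y_t(1)$. We use a vector version of the model of Fan et al.\ (2025):
\begin{equation}\label{eq:model}
S_t(z)=m_{S,z}(X_t)+\Sigma_z^{1/2}W_t(z),\qquad
Y_t(z)=m_z(X_t)+\gamma_z^\top W_t(z)+\varepsilon_t(z).
\end{equation}
The ATE is $\tau_0=\E\{m_1(X_t)-m_0(X_t)\}$.

\begin{condition}\label{cond}
(i) Units are i.i.d., and $X_t$, $(W_t(0),W_t(1))$ and $(\varepsilon_t(0),\varepsilon_t(1))$ are mutually independent. (ii) $W_t(z)\sim N(0,I_p)$ and $\varepsilon_t(z)\sim N(0,\sigma_z^2)$ with $\sigma_z>0$. (iii) The law $P_X$, the functions $m_{S,z}$ and the matrices $\Sigma_z\succ0$ are known. (iv) $|m_z|\le1$ and $|m_z(x)-m_z(x')|\le L\|x-x'\|^\beta$ for fixed $d$, $L$ and $\beta\in(0,1]$. (v) $p/T\to\kappa\in(0,\infty)$.
\end{condition}

Part (iii) idealizes a large pool of units with surrogates but no outcomes. It makes $W_t(z)$ observable. We consider two relations between the arms.
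\begin{itemize}
\item \textbf{Model I.} $W_t(0)$ and $W_t(1)$ are independent. This is the Gaussian form of the assumption in Fan et al.\ (2025) that the two surrogate errors are uncorrelated.
\item \textbf{Model II.} $W_t(0)=W_t(1)$, $\gamma_0=\gamma_1$ and $\sigma_0=\sigma_1=\sigma$. With constant $m_z$, this is the linear model of Atkinson (1982).
\end{itemize}

At Stage $t$ the experimenter sees $(X_t,S_t(0),S_t(1))$, draws $Z_t\in\{0,1\}$ and observes $Y_t=Y_t(Z_t)$. Let $\cF_t$ be generated by the observations up to Stage $t$. A \emph{design} makes the probability of treatment an arbitrary measurable function of the past observations and $(X_t,W_t(0),W_t(1))$. It is \emph{blind} if this function does not depend on $(W_t(0),W_t(1))$, as is the case for SLOACI. It is \emph{$\zeta$-clipped} if the function takes values in $[\zeta,1-\zeta]$.

For fixed $\sigma_z>0$ and $r_z>0$, the normalized minimax risk is
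\[
\cM_T=\inf_{\text{design},\ \hat\tau}\ \ \sup_{m_z,\ \|\gamma_z\|\le r_z}\ T\,\E(\hat\tau-\tau_0)^2 .
\]
In Model II we take $r_0=r_1=r$. Put $\sigma_{Y,z}^2=\sigma_z^2+r_z^2$. When $\|\gamma_z\|=r_z$, the multiple correlation of $Y_t(z)$ with $S_t(z)$ given $X_t$ is $r_z/\sigma_{Y,z}$.

\subsection{The oracle problem}

With known $\gamma_z$, Neyman allocation gives the normalized variance $V^*=(\sigma_0+\sigma_1)^2$. Without surrogates it gives $V^\emptyset=(\sigma_{Y,0}+\sigma_{Y,1})^2$. These are the two bounds of Fan et al.\ (2025), less the variance of the conditional effect, which drops out under Condition~\ref{cond}(iii).

With unknown $\gamma_z$, the relevant quantity is an effective sample size. For vectors $W_j\in\R^p$ and labels $a_j\in\{-1,0,1\}$, define
\begin{equation}\label{eq:F}
F_t(\lambda)=\min_{g\in\R^p}\Big\{\frac1T\sum_{j\le t}a_j^2(a_j+W_j^\top g)^2+\lambda\|g\|^2\Big\},\qquad n_t=\frac1T\sum_{j\le t}a_j^2,
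\end{equation}
and let $g_t(\lambda)$ be the minimizer. In Model I each arm has its own $F_{z,t},g_{z,t},n_{z,t}$, built from $W_j=W_j(z)$ and $a_j=I(Z_j=z)$. In Model II there is one such fit, with $a_j=2Z_j-1$. The proofs show that the normalized risk is governed by $\sum_z\sigma_z^2/F_{z,T}(\lambda_z^*)$ in Model I and by $4\sigma^2/F_T(\lambda^*)$ in Model II, where
\[
\lambda_z^*=\kappa\sigma_z^2/r_z^2,\qquad \lambda^*=\kappa\sigma^2/r^2.
\]

For $\lambda>0$ and $n\ge0$, let $\theta=\theta(\lambda,n)$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:theta}
\frac\lambda\theta+n=\frac{\kappa}{1-\theta}.
\qquad\text{Then}\qquad
\theta_\lambda:=\frac{\partial\theta}{\partial\lambda}=\Big\{\frac{\kappa}{(1-\theta)^2}-n\Big\}^{-1}>0 .
\end{equation}

\subsection{A warm-up under shared surrogates}

This subsection is motivation only. Let $c_0=\E|\xi|\approx0.798$ for $\xi\sim N(0,1)$. In Model II, unit $t$ increases $TF(\lambda)$ by about $\theta\cdot(a_t+W_t^\top g_{t-1})^2$. The best label for the current value of $\lambda$ is $\sign(W_t^\top g_{t-1})$. Since $q=\|g\|^2$ equals $\partial F/\partial\lambda$, every design should satisfy, in time $s=t/T$,
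\[
\partial_sF\le\theta\,(1+2c_0\sqrt q+q),\qquad q=\partial_\lambda F.
\]
Different penalties call for different labels, so a design cannot expect equality at all $\lambda$. It needs equality only along the characteristic of this equation that ends at $\lambda^*$. The characteristic starts from a larger penalty and decreases, which gives the method its name.

\subsection{ARIA with arm-specific surrogates}

Let $\xi_0,\xi_1$ be independent standard Gaussians. For a measurable $\psi:\R^2\to[0,1]$, write $\psi^1=\psi(\xi_0,\xi_1)$, $\psi^0=1-\psi^1$ and
\[
\pi_z=\E\psi^z,\qquad B_z=\E(\psi^z\xi_z),\qquad C_z=\E(\psi^z\xi_z^2).
\]
We call $\psi$ a \emph{rule} if $B_0,B_1\ge0$. These moments drive, in each arm, the system
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot n&=\pi, & \dot\lambda&=-\theta\,(C+B/\sqrt q),\\
\dot q&=\theta_\lambda\,(\pi+2B\sqrt q+Cq),\qquad & \dot f&=\theta\,(\pi+B\sqrt q),
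\end{aligned}
\end{equation}
with $n(0)=q(0)=f(0)=0$. Here $\theta$ and $\theta_\lambda$ are evaluated at $(\lambda(s),n(s))$, and $B/\sqrt q=0$ when $B=0$.

\begin{definition}
A \emph{plan} consists of rules $(\psi_s)_{s\in[0,1]}$ and initial penalties $\lambda_0(0),\lambda_1(0)$ such that: (i) $s\mapsto\psi_s$ is constant on each of finitely many intervals; (ii) on the first interval $[0,\epsilon]$, with $\epsilon>0$, the rule is a constant in $(0,1)$; (iii) both solutions of \eqref{eq:ode} exist on $[0,1]$ with $\lambda_z>0$.
\end{definition}

Algorithm~\ref{alg} runs a plan. Its two safeguards, the floors on $\|g_z\|$ and on $\ell_{z,t}$, are inactive with probability tending to one.

\begin{algorithm}[ht]
\caption{ARIA}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: A plan, with first interval $[0,\epsilon]$. Set $\delta_z=\sqrt{q_z(\epsilon)}/2$ and $\ell_{z,0}=\lambda_z(0)$.
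\STATE \textbf{Pilot}: Assign $T_0=\lceil T^{3/4}\rceil$ units by fair coins and fit $\hat m_z$ as in Section~\ref{sec:pf1}. Set these units aside and let $T$ now denote the number remaining.
\FOR{$t=1,\dots,T$}
\STATE Compute $g_z=g_{z,t-1}(\ell_{z,t-1})$ and $\xi_z=W_t(z)^\top g_z/\|g_z\|$, with $\xi_z=0$ if $g_z=0$.
\STATE Set $Z_t=1$ with probability $\psi_{t/T}(\xi_0,\xi_1)$.
\STATE With $B_z,C_z$ the moments of $\psi_{t/T}$, update
\[
\ell_{z,t}=\Big\{\ell_{z,t-1}-\frac{\theta(\ell_{z,t-1},n_{z,t-1})}{T}\Big(C_z+\frac{B_z}{\|g_z\|\vee\delta_z}\Big)\Big\}\vee\frac{\lambda_z(1)}2 .
\]
\ENDFOR
\STATE \textbf{Output}: $\hat\tau=\hat\alpha_1-\hat\alpha_0$ from \eqref{eq:est}, or $\hat\tau=0$ if $n_{z,T}<\pi_z(0)\epsilon/2$ for some $z$.
\end{algorithmic}
\end{algorithm}

The estimator is the intercept of a ridge regression. With $g_{z,T}$ and $F_{z,T}$ evaluated at $\lambda_z(1)$,
\begin{equation}\label{eq:est}
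\hat\alpha_z=\int\hat m_z\,dP_X+\sum_{t:Z_t=z}v_t\{Y_t-\hat m_z(X_t)\},\qquad
v_t=\frac{1+W_t(z)^\top g_{z,T}}{TF_{z,T}} .
\end{equation}

In Model II, ARIA has one fit, one penalty and one score $\xi$. It uses fair coins on $[0,\epsilon]$ and afterwards sets $a_t=\sign\xi$ with probability $1-\zeta$. The corresponding moments in \eqref{eq:ode} are $(\pi,B,C)=(1,0,1)$ and then $(1,c,1)$, where $c=(1-2\zeta)c_0$.

\section{Theoretical investigation}\label{sec:theory}

\subsection{The efficiency bound}

Define
\begin{equation}\label{eq:V}
V=V(\sigma,r)=\inf\Big\{\frac{\sigma_0^2}{f_0(1)}+\frac{\sigma_1^2}{f_1(1)}:\ \text{plans with }\lambda_z(1)=\lambda_z^*\text{ for }z=0,1\Big\}.
\end{equation}
This is a deterministic control problem. Since $n_0+n_1=s$, it has seven state variables and five controls, whatever the size of $p$.

\begin{theorem}\label{thm:main}
Suppose that Condition~\ref{cond} and Model I hold.
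\begin{enumerate}
\item[(i)] $\cM_T\to V$.
\item[(ii)] For each compact $\mathcal K\subset(0,\infty)^4$, there is a sequence of ARIA procedures, with the plan chosen from the pilot, for which
\[
\limsup_{T\to\infty}\ \sup_{(\sigma,r)\in\mathcal K}\ \sup_{m_z,\ \|\gamma_z\|=r_z}\big\{T\,\E(\hat\tau-\tau_0)^2-V(\sigma,r)\big\}\le0 .
\]
\end{enumerate}
\end{theorem}

The lower bound allows biased estimators, deterministic assignment and arbitrary use of past outcomes. Part (ii) shows that the design needs outcomes only from a vanishing fraction of the units.

\subsection{An explicit solution for shared surrogates}

Let $\lambda>0$ and $\theta_*=\theta(\lambda,1)$, or let $\lambda=0$, $\kappa<1$ and $\theta_*=1-\kappa$. For $c\in(0,c_0]$ and $0\le u\le\omega$, put
\[
Q(u)=1+2cu+u^2,\qquad \vartheta_\omega(u)=\theta_*\exp\Big\{\int_u^\omega\frac{2c}{Q(x)}\,dx\Big\},
\]
and define
\begin{equation}\label{eq:ff}
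\ff_c(\kappa,\lambda)=\max_{\omega\ge0:\ \vartheta_\omega(0)<1}\Big[\theta_*(1+2c\omega)-2\kappa\int_0^\omega\Big\{\frac1{1-\vartheta_\omega(u)}-\frac1{1-\theta_*}\Big\}u\,du\Big].
\end{equation}
The proof shows that the maximum is attained. For a maximizer $\omega$ and $\vartheta=\vartheta_\omega$, the formulas
\begin{equation}\label{eq:sched}
s=\frac{2\kappa}{Q(u)\vartheta(u)}\int_0^u\frac{x\,\vartheta(x)}{\{1-\vartheta(x)\}^2}\,dx,\qquad
\Lambda=\vartheta(u)\Big\{\frac{\kappa}{1-\vartheta(u)}-s\Big\}
\end{equation}
trace a decreasing penalty schedule $\Lambda(s)$, $s\in[0,1]$, as $u$ runs over $[0,\omega]$.

\begin{theorem}\label{thm:shared}
Suppose that Condition~\ref{cond} and Model II hold. Consider $\zeta$-clipped designs, where $0\le\zeta<1/2$, and let $c=(1-2\zeta)c_0$. Let $\lambda>0$, or $\lambda=0$ and $\kappa<1$.
\begin{enumerate}
\item[(i)] $\sup_{\text{designs}}\E F_T(\lambda)\to\ff_c(\kappa,\lambda)$. For $\lambda=0$, the limit is unchanged if the fit \eqref{eq:F} includes an intercept.
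\item[(ii)] $\cM_T\to4\sigma^2/\ff_c(\kappa,\lambda^*)$.
\item[(iii)] Let $\zeta=0$. If $\E F_T(\lambda)\to\ff_c(\kappa,\lambda)$ along a sequence of designs, then along that sequence
\[
\frac1T\sum_{t=1}^T\Pp\Big[a_t\ne\sign\big\{W_t^\top g_{t-1}\big(\Lambda(\tfrac{t-1}T)\big)\big\}\Big]\to0 .
\]
\item[(iv)] $1-\ff_c(\kappa,0)\sim\kappa^2/(4c^2)$ as $\kappa\to0$.
\end{enumerate}
\end{theorem}

For constant $m_z$, the least squares estimator of $\tau_0$ has variance $4\sigma^2/\{TF_T(0)\}$ at fixed regressors and assignments, where the fit includes an intercept. Part (i) therefore gives the best expected precision in the problem of Atkinson (1982) and Bhat et al.\ (2020). Numerical evaluation of \eqref{eq:ff} gives the following values.
\begin{center}
\begin{tabular}{l|ccc}
\hline
$\kappa$ & $1/4$ & $1/2$ & $3/4$\\ \hline
Randomization, $1-\kappa$ & 0.75 & 0.50 & 0.25\\
Optimal online design, $\ff_{c_0}(\kappa,0)$ & 0.97 & 0.86 & 0.61\\ \hline
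\end{tabular}
\end{center}
Atkinson's deterministic rule is the sign rule with penalty zero, which is undefined for the first $p$ units. By part (iii), it is strictly suboptimal if those units are randomized. The dependence on $\zeta$ in part (i) gives the exact cost of keeping assignment probabilities away from $0$ and $1$.

\subsection{The role of surrogates in the bound}

\begin{theorem}\label{thm:role}
Suppose that Condition~\ref{cond} and Model I hold.
\begin{enumerate}
\item[(i)] If only blind designs are allowed, then $\cM_T$ converges to
\[
V^{\rm bl}=\min_{\pi_0+\pi_1=1,\ \pi_z>0}\ \sum_z\frac{\sigma_z^2}{\pi_z\,\theta(\lambda_z^*,\pi_z)},\qquad\text{and}\qquad V<V^{\rm bl}.
\]
\item[(ii)] As $\kappa\to0$ with $\sigma,r$ fixed, $V^{\rm bl}-V^*\sim2\kappa V^*$, whereas $V-V^*\asymp\kappa^2$.
\item[(iii)] Always $0\le V^\emptyset-V^{\rm bl}\le\sum_zr_z^4/(\kappa\sigma_z^2)$. As $r_0,r_1\to0$ with $\kappa,\sigma$ fixed, $V^\emptyset-V\asymp r_0^2+r_1^2$.
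\end{enumerate}
\end{theorem}

The formula for $V^{\rm bl}$ is what the known ridge risk suggests; part (i) shows that response adaptivity cannot improve on it. Part (iii) concerns the weak surrogates that motivate Fan et al.\ (2025). The oracle gain $V^\emptyset-V^*$ is of order $r_0^2+r_1^2$. A blind design recovers a vanishing share of it, whatever estimator is used. The optimal design recovers a share bounded away from zero.

\section{Discussion}\label{sec:disc}

Several questions remain open. \textit{First}, we treat only independent surrogates, or shared surrogates with common coefficients and variance. Other cases appear to need a matrix-valued penalty, whereas our converse uses a scalar penalty in each arm. We also have no closed form for \eqref{eq:V}. \textit{Second}, the surrogates are Gaussian with known law, and we make no claim for other laws or for an estimated covariance matrix. \textit{Third}, the results concern mean squared error at a known horizon. Sequential tests under ARIA require separate work.

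\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Arbour, D., D. Dimmery, T. Mai, and A. Rao (2022). Online balanced experimental design. In \emph{International Conference on Machine Learning}.
\item Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
\item Atkinson, A. C. (1982). Optimum biased coin designs for sequential clinical trials with prognostic factors. \emph{Biometrika} 69, 61--67.
\item Bhat, N., V. F. Farias, C. C. Moallemi, and D. Sinha (2020). Near-optimal A-B testing. \emph{Management Science} 66, 4477--4495.
\item Chen, F., S. Ge, J. Qian, and C. Harshaw (2026). Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905.
\item Cook, T., A. Mishler, and A. Ramdas (2024). Semiparametric efficient inference in adaptive experiments. In \emph{Causal Learning and Reasoning}, 1033--1064.
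\item Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.
\item Darling, R. W. R. and J. R. Norris (2008). Differential equation approximations for Markov chains. \emph{Probability Surveys} 5, 37--79.
\item Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ I, 317--366.
\item Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 269--284.
\item Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22, 1--37.
\item Fan, Y., Z. Wang, and W. Wei (2025). SLOACI: Surrogate-leveraged online adaptive causal inference. arXiv:2512.06872.
\item Hahn, J., K. Hirano, and D. Karlan (2011). Adaptive experimental design using the propensity score. \emph{Journal of Business \& Economic Statistics} 29, 96--108.
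\item Harshaw, C., F. S\"avje, D. A. Spielman, and P. Zhang (2024). Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association} 119, 2934--2946.
\item Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{Journal of the Royal Statistical Society B} 80, 85--112.
\item Li, J. and D. Simchi-Levi (2026). Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.
\item Marchenko, V. A. and L. A. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik} 1, 457--483.
\item Mourrat, J.-C. (2021). Hamilton--Jacobi equations for mean-field disordered systems. \emph{Annales Henri Lebesgue} 4, 453--484.
\item Smith, R. L. (1984). Sequential treatment allocation using biased coin designs. \emph{Journal of the Royal Statistical Society B} 46, 519--543.
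\item Wager, S., W. Du, J. Taylor, and R. J. Tibshirani (2016). High-dimensional regression adjustments in randomized experiments. \emph{Proceedings of the National Academy of Sciences} 113, 12673--12678.
\end{description}}

\clearpage
\begin{center}{\large\bf Supplementary Material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}

Section~\ref{sec:lem} studies one ridge fit under an arbitrary design. Section~\ref{sec:prop} proves that plans describe exactly what designs can achieve, and Section~\ref{sec:pfs} proves the theorems. The letter $K$ denotes constants that do not depend on $T$ or on the design.

We use three standard facts; see Davidson and Szarek (2001) for the first two and Marchenko and Pastur (1967) for the third. Let $\mathbf W$ be an $N\times p$ matrix of independent standard Gaussians.
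\begin{enumerate}
\item[(G1)] If $\phi$ is $L_0$-Lipschitz in Frobenius norm, then $\Pp\{|\phi(\mathbf W)-\E\phi(\mathbf W)|>x\}\le2e^{-x^2/(2L_0^2)}$.
\item[(G2)] With probability at least $1-2e^{-x^2/2}$, every unit vector $e$ satisfies $\sqrt N-\sqrt p-x\le\|\mathbf We\|\le\sqrt N+\sqrt p+x$.
\item[(G3)] If $N/T\to n\in[0,1]$ and $\lambda>0$, then $T^{-1}\E\tr(\mathbf W^\top\mathbf W/T+\lambda I)^{-1}\to1/\theta(\lambda,n)-1$. The case $n=0$ follows from a rank bound.
\end{enumerate}

\section{Technical lemmas}\label{sec:lem}

In this section $(W_t,a_t)$ is $\cF_t$-measurable and $W_t\sim N(0,I_p)$ is independent of $\cF_{t-1}$. A prime denotes a derivative in $\lambda$. Let
\[
A_t=\frac1T\sum_{j\le t}a_j^2W_jW_j^\top,\quad b_t=\frac1T\sum_{j\le t}a_jW_j,\quad R_t=(A_t+\lambda I)^{-1},\quad q_t=\|g_t\|^2 .
\]
Then $g_t=-R_tb_t$, $g_t'=-R_tg_t$ and
\begin{equation}\label{eq:alg}
F_t=n_t-b_t^\top R_tb_t,\qquad F_t'=q_t,\qquad 0\le\lambda q_t\le F_t\le n_t\le t/T .
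\end{equation}
So every derivative of $g_t$ is bounded by a constant on compact subsets of $(0,\infty)$. By \eqref{eq:F}, $F_t$ is concave and nondecreasing in $\lambda$, and $F_t(k\lambda)\le kF_t(\lambda)$ for $k\ge1$.

The objective in \eqref{eq:F} at Stage $t-1$ equals $F_{t-1}+(g-g_{t-1})^\top R_{t-1}^{-1}(g-g_{t-1})$. Adding one term and minimizing gives
\begin{equation}\label{eq:rec}
T(F_t-F_{t-1})=\hat\theta_t\,a_t^2(a_t+W_t^\top g_{t-1})^2,\qquad \hat\theta_t=(1+W_t^\top R_{t-1}W_t/T)^{-1}.
\end{equation}
Finally, \eqref{eq:theta} gives, for $n\le1$,
\begin{equation}\label{eq:thb}
\frac1\theta-1=\frac\kappa{\lambda+n\theta},\qquad \frac{\partial\theta}{\partial n}=\theta\theta_\lambda,\qquad
\frac{\kappa}{(\lambda+1+\kappa)^2}\le\frac{(1-\theta)^2}\kappa\le\theta_\lambda\le\frac1\lambda .
\end{equation}

\begin{lemma}\label{lem:inc}
Let $\mathcal I\subset(0,\infty)$ be a compact interval, and write $T(F_t-F_{t-1})=D_t+e_t$ with
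\[
D_t(\lambda)=\theta(\lambda,n_{t-1})\,a_t^2\{a_t+W_t^\top g_{t-1}(\lambda)\}^2 .
\]
Uniformly over $t\le T$ and over designs,
\[
\E\sup_{\mathcal I}(|D_t|+|D_t'|+|D_t''|)^2\le K,\qquad \E\sup_{\mathcal I}(|e_t|+|e_t'|)\to0 .
\]
\end{lemma}

\begin{proof}
Given $\cF_{t-1}$, each $W_t^\top g_{t-1}^{(k)}(\lambda)$ is Gaussian with bounded variance. The bound $\sup_{\mathcal I}|\phi|\le|\phi(\min\mathcal I)|+\int_{\mathcal I}|\phi'|$ then shows that $\sup_{\mathcal I}|W_t^\top g_{t-1}^{(k)}|$ has a bounded fourth moment for $k\le2$. This proves the first claim.

For $J\subset\{1,\dots,T\}$, let $h_J=T^{-1}\tr(T^{-1}\sum_{j\in J}W_jW_j^\top+\lambda I)^{-1}$. Write $R=(A+\lambda I)^{-1}$ for this resolvent. The gradient of $h_J$ has squared Frobenius norm $4T^{-3}\tr(AR^4)\le4p/(T\lambda)^3$. By (G1),
\[
\Pp\big(\max_J|h_J-\E h_J|>x\big)\le2^{T+1}e^{-x^2T^2/K}\to0 .
\]
By (G3) and a subsequence argument, $\max_J|\E h_J-1/\theta(\lambda,|J|/T)+1|\to0$. The maximum covers the set of units selected by any design. Given $\cF_{t-1}$, the variable $h=W_t^\top R_{t-1}W_t/T$ has mean $T^{-1}\tr R_{t-1}$ and variance at most $2p/(T\lambda)^2$. Hence, for each $\lambda$, $\hat\theta_t-\theta(\lambda,n_{t-1})\to0$ in probability, uniformly over $t$ and designs.

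Since $|h'|\le h/\lambda$ and $|h''|\le2h/\lambda^2$, we have $|\hat\theta_t'|\le1/\lambda$ and $|\hat\theta_t''|\le4/\lambda^2$. A finite grid and difference quotients therefore upgrade the convergence to uniform convergence on $\mathcal I$ of values and first derivatives. These are bounded, so the convergence holds in $L^2$. The second claim follows from \eqref{eq:rec} and the Cauchy--Schwarz inequality.
\end{proof}

Let $\mathbf e_t(\lambda)=g_{t-1}(\lambda)/\|g_{t-1}(\lambda)\|$, or a fixed unit vector if $b_{t-1}=0$. It is continuous in $\lambda$. Given a path $\lambda(\cdot)$ and $s\in((t-1)/T,t/T]$, evaluate $\mathbf e=\mathbf e_t$ and $\hat\omega(s)=\|g_{t-1}\|$ at the penalty $\lambda((t-1)/T)$. Put $\hat n(s)=n_{t-1}$ and
\begin{equation}\label{eq:hat}
\hat\pi(s)=\E(a_t^2|\cF_{t-1}),\quad
\hat B(s)=\mathbf e^\top\E(a_tW_t|\cF_{t-1}),\quad
\hat C(s)=\mathbf e^\top\E(a_t^2W_tW_t^\top|\cF_{t-1})\,\mathbf e .
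\end{equation}
The vector $\mathbf e$ stands outside the conditional expectations, so this makes sense even for a path that depends on the whole sample. We have $\hat B^2\le\hat\pi\le1$ and $0\le\hat C\le1$.

\begin{lemma}\label{lem:comp}
Fix $0<s_0<s_1\le1$. Let $\mathcal L$ be the set of paths $[0,1]\to\mathcal I$ with a given Lipschitz constant. There are random variables $\Delta_T\ge0$, with $\E\Delta_T\to0$ uniformly over designs, such that simultaneously for all $\lambda(\cdot)\in\mathcal L$,
\[
F_{\lfloor s_1T\rfloor}(\lambda(s_1))\le s_0+\int_{s_0}^{s_1}\big\{\theta(\lambda,\hat n)(\hat\pi+2\hat B\hat\omega+\hat C\hat\omega^2)+\hat\omega^2\dot\lambda\big\}\,ds+\Delta_T .
\]
\end{lemma}

\begin{proof}
Write $\lambda_t=\lambda(t/T)$. By concavity of $F_{t-1}$,
\[
F_t(\lambda_t)-F_{t-1}(\lambda_{t-1})\le T^{-1}(D_t+e_t)(\lambda_t)+q_{t-1}(\lambda_{t-1})(\lambda_t-\lambda_{t-1}).
\]
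Sum over $s_0T<t\le s_1T$. The initial value is at most $s_0$. By Lemma~\ref{lem:inc}, we may drop $e_t$ and replace $D_t(\lambda_t)$ by $D_t(\lambda_{t-1})$, with an error that is $o(1)$ in $L^1$ uniformly over $\mathcal L$.

Let $\bar D_t(\lambda)=\E\{D_t(\lambda)|\cF_{t-1}\}$. For a fixed path, $T^{-1}\sum_t(D_t-\bar D_t)(\lambda_{t-1})$ is a martingale average with $L^2$ norm $O(T^{-1/2})$. The set $\mathcal L$ has a finite $\eta$-net in the supremum norm, and moving to the net changes the average by at most $K\eta$ in $L^1$, uniformly over paths. So its supremum over $\mathcal L$ tends to zero in $L^1$.

Finally, $\bar D_t(\lambda_{t-1})=\theta(\lambda_{t-1},\hat n)(\hat\pi+2\hat B\hat\omega+\hat C\hat\omega^2)$, because $a_t^3=a_t$. Replacing the sum by the integral costs $O(1/T)$.
\end{proof}

\section{Designs and plans}\label{sec:prop}

\begin{proposition}[Every design is dominated by a plan]\label{prop:dom}
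In Model I, fix $\epsilon\in(0,1)$. On an event of probability $1-o(1)$, uniformly over designs, there is a sample-dependent plan with $\lambda_z(1)=\lambda_z^*$ and
\[
F_{z,T}(\lambda_z^*)\le f_z(1)+K\epsilon,\qquad z=0,1,
\]
where $K$ does not depend on $\epsilon$. For a blind design, each rule of the plan is a constant function.
\end{proposition}

\begin{proof}
Fix the sample. In Steps 1 and 2 we fix an arm and drop its index.

\textbf{Step 1: choosing the initial penalty.} For $\ell\ge\lambda^*$, solve \eqref{eq:ode} from $\lambda(0)=\ell$, with
\[
(\pi,B,C)=(1/2,0,1/2)\ \text{ on }[0,\epsilon],\qquad(\pi,B,C)=(\hat\pi,|\hat B|,\hat C)\ \text{ on }(\epsilon,1].
\]
The moments \eqref{eq:hat} are computed along the path being constructed. This is well defined, since on each time step they use only the penalty at its left endpoint. In $\theta$, $\theta_\lambda$ and \eqref{eq:hat}, replace $\lambda$ by $\lambda\vee\lambda^*$. The solution exists on $[0,1]$ because $\dot q\le(1+\sqrt q)^2/\lambda^*$, and $q>0$ for $s>0$. It depends continuously on $\ell$. For $\ell=\lambda^*$ we have $\lambda(1)<\lambda^*$.

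While $\lambda\ge\lambda^*$, \eqref{eq:thb} gives $\lambda^2\theta_\lambda\ge k$ for a constant $k>0$. Put $y=\lambda^2q$. Using $B\le\sqrt\pi$,
\[
\dot y\ge-\frac{2y}{\lambda^*}-2B\sqrt y+k\pi\ge\frac{k\pi}2-\Big(\frac2{\lambda^*}+\frac2k\Big)y .
\]
Thus $y(s)\ge n(s)/K\ge\epsilon/(2K)$ for $s\ge\epsilon$. As $B=0$ on $[0,\epsilon]$, it follows that $0\le-\dot\lambda\le1+B\lambda/\sqrt y\le K_\epsilon\lambda$, for a constant $K_\epsilon$ that does not depend on the sample. So for $\ell=\bar\lambda:=2\lambda^*e^{K_\epsilon}$ the path stays above $\lambda^*$.

By the intermediate value theorem, some $\ell$ gives $\lambda(1)=\lambda^*$. This path is nonincreasing, so the truncation is inactive. It takes values in $[\lambda^*,\bar\lambda]$ and is $K_\epsilon\bar\lambda$-Lipschitz.

\textbf{Step 2: comparison.} Apply Lemma~\ref{lem:comp} with $s_0=\epsilon$ and $s_1=1$. By Doob's inequality for $\sum_t\{a_t^2-\E(a_t^2|\cF_{t-1})\}$, we have $\sup_s|\hat n(s)-n(s)|\le\epsilon+o_p(1)$. Since $\partial\theta/\partial n\le1/\lambda^*$ and $\hat\omega^2\le1/\lambda^*$, replacing $\hat n$ by $n$ costs at most $K\epsilon+o_p(1)$. The integrand is then at most
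\[
\theta(\pi+2B\hat\omega+C\hat\omega^2)-\theta\Big(C+\frac B{\sqrt q}\Big)\hat\omega^2
=\dot f-\frac{\theta B}{\sqrt q}(\hat\omega-\sqrt q)^2\le\dot f .
\]
This gives the stated inequality.

\textbf{Step 3: one rule for both arms.} Fix a time step. Given the observed past, let $\varpi(w_0,w_1)$ be the design's probability of treatment when $W_t(z)=w_z$, averaged over $X_t$. Let $\mathbf e_0,\mathbf e_1$ be the unit vectors used in the two arms at this step, each multiplied by $-1$ if its $\hat B$ is negative. For fresh independent $G_0,G_1\sim N(0,I_p)$, define
\[
\psi(x_0,x_1)=\E\{\varpi(G_0,G_1)\mid\mathbf e_0^\top G_0=x_0,\ \mathbf e_1^\top G_1=x_1\},
\]
with the sample held fixed. This is a rule, and its moments in arm $z$ are $(\hat\pi_z,|\hat B_z|,\hat C_z)$. On $[0,\epsilon]$ take $\psi=1/2$. The two trajectories therefore form a plan. For a blind design $\varpi$ is constant, and so is $\psi$.
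\end{proof}

\begin{proposition}[ARIA follows its plan]\label{prop:track}
In either model, under ARIA with a fixed plan, $F_{z,T}(\lambda_z(1))\to f_z(1)$ in probability. The same holds with a horizon $s_1<1$ in place of $1$ and $\lfloor s_1T\rfloor$ units.
\end{proposition}

\begin{proof}
Drop the arm index and let $U_t=(n_t,\ell_t,q_t(\ell_t),F_t(\ell_t))$. Stop before the first step at which, in either arm, the floor on $\ell_t$ binds, or $t/T>\epsilon$ and $\|g\|<\delta$. This is decided by $\cF_{t-1}$.

We have $|\ell_t-\ell_{t-1}|\le K/T$. By Lemma~\ref{lem:inc} and Taylor's formula, up to terms that are $o(1)$ in $L^1$ uniformly in $t$,
\begin{align*}
T\{F_t(\ell_t)-F_{t-1}(\ell_{t-1})\}&=D_t+q\,T(\ell_t-\ell_{t-1}),\\
T\{q_t(\ell_t)-q_{t-1}(\ell_{t-1})\}&=D_t'+q'\,T(\ell_t-\ell_{t-1}).
\end{align*}
Here $D_t$, $g=g_{t-1}$, $q=q_{t-1}$ and their derivatives are evaluated at $\ell_{t-1}$. Before stopping,
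\[
T(\ell_t-\ell_{t-1})=-\theta(C+B/\sqrt q),\qquad \E(D_t|\cF_{t-1})=\theta(\pi+2B\sqrt q+Cq).
\]

Suppose $t/T>\epsilon$. Given $\cF_{t-1}$, the label depends on this arm's $W_t$ only through its score $\xi$. Hence $\E(W_t^\top g'|\cF_{t-1},\xi,a_t)=\xi\,g^\top g'/\sqrt q=\xi q'/(2\sqrt q)$, and
\begin{align*}
\E(D_t'|\cF_{t-1})&=\theta_\lambda(\pi+2B\sqrt q+Cq)+2\theta\,\E\{(a_t+a_t^2\sqrt q\,\xi)W_t^\top g'|\cF_{t-1}\}\\
&=\theta_\lambda(\pi+2B\sqrt q+Cq)+\theta(C+B/\sqrt q)\,q' .
\end{align*}
For $t/T\le\epsilon$, the label is independent of $W_t$, and the same formula holds with $B=0$ and $C=\pi$. In both cases the term in $q'$ cancels against the penalty update. The conditional drift of $U_t$ is therefore $T^{-1}$ times the right side of \eqref{eq:ode} at $U_{t-1}$, up to the negligible terms above.

Before stopping, $U_{t-1}$ lies in a bounded region on which this vector field is Lipschitz, since $B=0$ on the first interval and $q\ge\delta^2$ afterwards. The martingale part of $U$ is $O_p(T^{-1/2})$ uniformly in $t$, by Lemma~\ref{lem:inc} and Doob's inequality. Gronwall's inequality shows that $U_t$ is uniformly within $o_p(1)$ of the plan until stopping. The plan has $\lambda\ge\lambda(1)$, and $q\ge4\delta^2$ after time $\epsilon$. So stopping has probability $o(1)$. Finally, $\ell_T\to\lambda(1)$ in probability and $F_T'\le1/\lambda$.
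\end{proof}

\section{Proofs of theoretical results}\label{sec:pfs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf1}

\textbf{Step 1: lower bound.} Fix $\eta,M>0$. Take constant functions $m_z\equiv\alpha_z$ and independent priors
\[
\alpha_z\sim N(0,M/T),\qquad\gamma_z\sim N\big(0,\sigma_z^2I_p/\{T(1+\eta)\lambda_z^*\}\big).
\]
Then $\|\gamma_z\|^2$ concentrates at $r_z^2/(1+\eta)$, so the prior mass outside the parameter set is exponentially small. We may restrict $\hat\tau$ to $[-2,2]$. That mass then contributes $o(1/T)$ to the Bayes risk, so $\cM_T$ is at least $T$ times the smallest Bayes risk, less $o(1)$.

The assignment probabilities and the law of the surrogates do not involve the parameters. The posterior is therefore that of a Gaussian regression with fixed regressors, independently in the two arms. In one arm its precision matrix is
\[
\frac T{\sigma^2}\begin{pmatrix}n_T+\sigma^2/M&b_T^\top\\ b_T&A_T+(1+\eta)\lambda^*I\end{pmatrix}.
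\]
By \eqref{eq:alg} and the Schur complement, $T$ times the posterior variance of $\tau_0$ equals
\[
\sum_z\frac{\sigma_z^2}{F_{z,T}((1+\eta)\lambda_z^*)+\sigma_z^2/M}
\ \ge\ \sum_z\frac{\sigma_z^2}{(1+\eta)F_{z,T}(\lambda_z^*)+\sigma_z^2/M}.
\]
Proposition~\ref{prop:dom} applies under the mixture law, since $W_t(z)$ is still independent of $\cF_{t-1}$. Hence
\[
\liminf\cM_T\ge\inf_{\rm plans}\sum_z\frac{\sigma_z^2}{(1+\eta)\{f_z(1)+K\epsilon\}+\sigma_z^2/M},
\]
over plans with $\lambda_z(1)=\lambda_z^*$. Let $\epsilon,\eta\to0$ and $M\to\infty$. Only plans with $f_z(1)$ bounded away from zero matter, so the right side tends to $V$.

\textbf{Step 2: the pilot.} For pilot units put $Y_i^z=2Y_iI(Z_i=z)$. Divide $[0,1]^d$ into $J$ equal cubes, with $J\to\infty$ and $J=o(T_0)$. On a cube $H$ with $P_X(H)>0$, let $\hat m_z$ be $\sum_iY_i^zI(X_i\in H)/\{T_0P_X(H)\}$, truncated to $[-1,1]$. In $L^2(P_X)$,
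\[
\E\|\hat m_z-m_z\|^2=O(J/T_0+J^{-2\beta/d})\to0 .
\]
Also let
\[
\hat r_z^2=\frac{\sum_{i\ne j}Y_i^zY_j^z\,W_i(z)^\top W_j(z)}{T_0(T_0-1)},\qquad
\hat\sigma_z^2=\frac1{2T_0}\sum_i(Y_i^z)^2-\|\hat m_z\|^2-\hat r_z^2 .
\]
The U-statistic $\hat r_z^2$ has mean $\|\gamma_z\|^2$. Its kernel has second moment $O(p)$, and its first projection has bounded variance. Its variance is thus $O(1/T_0+p/T_0^2)=o(1)$. So both estimators are consistent, uniformly over bounded $\sigma_z$ and $\|\gamma_z\|$.

\textbf{Step 3: the risk of a plan.} Fix any plan and condition on the pilot. Let $\mathcal E$ be the event that $n_{z,T}\ge\pi_z(0)\epsilon/2$ in both arms. Its complement has exponentially small probability and contributes $o(1/T)$ to the risk.

On $\mathcal E$, fix an arm, and evaluate $F,g,q$ at Stage $T$ and $\lambda=\lambda(1)$. The normal equations of \eqref{eq:F} give
\[
\sum v_t=1,\qquad\sum v_tW_t=-\lambda g/F,\qquad T\sum v_t^2=(F-\lambda q)/F^2 .
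\]
With $\alpha=\E m(X)$, we obtain
\[
\hat\alpha-\alpha=\sum v_t\tilde\varepsilon_t-\lambda\gamma^\top g/F,\qquad
\tilde\varepsilon_t=\varepsilon_t+(m-\hat m)(X_t)-\int(m-\hat m)\,dP_X .
\]
After the pilot, ARIA uses neither $X_t$ nor outcomes. So the $\tilde\varepsilon_t$ are centered, independent across units, and independent of all assignments and all $W_t(z)$. Their variance is at most $\tilde\sigma^2=\sigma^2+\|\hat m-m\|^2$.

Applying a fixed orthogonal matrix to all $W_t(z)$ of one arm leaves the assignments, $F$ and $q$ unchanged, and rotates that arm's $g$. So the cross term between arms vanishes, and $(\gamma^\top g)^2$ may be replaced by $\|\gamma\|^2q/p$ in expectation. Therefore
\begin{align*}
T\,\E\{(\hat\tau-\tau_0)^2;\mathcal E\}
&\le\sum_z\E\Big\{\frac{\tilde\sigma_z^2(F_z-\lambda_zq_z)+(T\lambda_z\|\gamma_z\|^2/p)\,\lambda_zq_z}{F_z^2};\mathcal E\Big\}\\
&\le\sum_z\max\{\tilde\sigma_z^2,\ T\lambda_z\|\gamma_z\|^2/p\}\ \E(1/F_z;\mathcal E).
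\end{align*}
If $\mathbf W$ has the arm's vectors as rows, then $F=T^{-1}\mathbf 1^\top\{I+\mathbf W\mathbf W^\top/(T\lambda)\}^{-1}\mathbf 1\ge n_T/(1+\|A_T\|/\lambda)$. By (G2), applied to all $T$ vectors, $1/F_z$ is uniformly integrable on $\mathcal E$. Proposition~\ref{prop:track} gives $\E(1/F_z;\mathcal E)\to1/f_z(1)$, and this expectation does not depend on the parameters. With Steps 1 and 2, every plan satisfies
\begin{equation}\label{eq:anyplan}
V\le\liminf\cM_T\le\limsup\cM_T\le\sum_z\frac{\max\{\sigma_z^2,\ \lambda_z(1)r_z^2/\kappa\}}{f_z(1)} .
\end{equation}
Taking the infimum over plans with $\lambda_z(1)=\lambda_z^*$ proves (i).

\textbf{Step 4: adaptation.} If each coordinate of $(\sigma,r)$ changes by a factor $1+O(\eta)$, then so does $V$. To see this, insert a nearly optimal plan for one parameter into \eqref{eq:anyplan} for the other. In particular $V$ is bounded on $\mathcal K$.

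Take a finite $\eta$-net of $\mathcal K$ and, for each net point, a plan within $\eta$ of the infimum \eqref{eq:V}. Use the plan of the net point whose squared coordinates are nearest to $(\hat\sigma_z^2,\hat r_z^2)_z$. With probability $1-o(1)$, this point is within $O(\eta)$ of the truth. Step 3 then bounds the normalized conditional risk by $V+O(\eta)+K\sum_z\|\hat m_z-m_z\|^2+o(1)$. Otherwise that risk is bounded, as there are finitely many plans. Letting $\eta\to0$ slowly with $T$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:shared}}

\textbf{Step 1: the maximizer.} Let $\Phi(\omega)$ be the bracket in \eqref{eq:ff}, and let $s_\omega$ be the first expression in \eqref{eq:sched} at $u=\omega$. Since $\partial_\omega\vartheta_\omega(u)=2c\vartheta_\omega(u)/Q(\omega)$,
\[
d\Phi/d\omega=2c\theta_*(1-s_\omega),
\]
which is positive near zero. In the rest of this proof, a prime denotes a derivative in $u$. We have
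\begin{equation}\label{eq:Qv}
\vartheta'=-2c\vartheta/Q,\qquad(Q\vartheta)'=2u\vartheta,\qquad\kappa/(1-\theta_*)^2>1 .
\end{equation}
If the range of $\omega$ is bounded, then $\vartheta_\omega(0)\to1$ at its right end. There $1-\vartheta(u)=O(u)$, so $s_\omega\to\infty$ by Fatou's lemma. If the range is unbounded, then \eqref{eq:Qv} and $\vartheta\ge\theta_*$ give
\[
s_\omega\ge\frac{\kappa}{(1-\theta_*)^2}\Big\{1-\frac1{\theta_*Q(\omega)}\Big\}>1
\]
for large $\omega$. In both cases $\Phi$ is eventually decreasing. So the maximum is attained at an interior point, where $s_\omega=1$.

\textbf{Step 2: the explicit trajectory.} Fix a maximizer, and let $J(u)=\kappa/(1-\vartheta)^2-s$. From \eqref{eq:sched} and \eqref{eq:Qv},
\[
s'=\frac{2uJ}Q,\qquad\Lambda'=-\frac{2\vartheta J(c+u)}Q,\qquad(JQ\vartheta)'=\frac{2\kappa Q\vartheta\vartheta'}{(1-\vartheta)^3}<0 .
\]
As $J(\omega)>0$, we get $J>0$ throughout. So $s$ increases from $0$ to $1$, and $\Lambda$ decreases to $\lambda$. Wherever $\Lambda>0$, \eqref{eq:theta} gives $\vartheta=\theta(\Lambda,s)$ and $J=1/\theta_\lambda$. Put
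\[
q=u^2,\qquad f=\Lambda u^2+2\kappa\int_0^u\frac{x\vartheta^2}{(1-\vartheta)^2}\,dx .
\]
Then $f'=\Lambda'u^2+2u\vartheta J=\vartheta(1+cu)s'$. Hence $(s,\Lambda,q,f)$ solves \eqref{eq:ode} for $0<s<1$ with $(\pi,B,C)=(1,c,1)$. Using $s_\omega=1$, and then $\lambda+\theta_*=\kappa\theta_*/(1-\theta_*)$, the terminal value of $f$ is
\begin{equation}\label{eq:Phi}
\lambda\omega^2+\theta_*Q(\omega)-2\kappa\int_0^\omega\frac{u\vartheta}{1-\vartheta}\,du=\Phi(\omega).
\end{equation}
The identity \eqref{eq:Phi} itself holds for every admissible $\omega$. At the maximizer its value is $\ff:=\ff_c(\kappa,\lambda)$.

\textbf{Step 3: the case $\lambda=0$.} If $\lambda>0$, take $s_1=1$ below. If $\lambda=0$, take $s_1\in((1+\kappa)/2,1)$, and let $t_1=\lfloor s_1T\rfloor$ and $\ell=\Lambda(s_1)$. The matrix $A_{t_1}$ does not depend on the design. By (G2), its smallest eigenvalue is at least $1/K$ with probability $1-o(1)$. Since $g_{t_1}^\top A_{t_1}g_{t_1}\le1$, we then have $\|g_{t_1}\|^2\le K$ at every penalty. It follows that, with probability $1-o(1)$,
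\begin{equation}\label{eq:zero}
F_{t_1}(\ell)-K\ell\le F_{t_1}(0)\le F_T(0)\le F_{t_1}(\ell)+K(1-s_1),
\end{equation}
with $K$ independent of $s_1$. For the last inequality, insert $g_{t_1}(\ell)$ into \eqref{eq:F} and apply the law of large numbers to $(1+|W_t^\top g_{t_1}(\ell)|)^2$, $t>t_1$.

\textbf{Step 4: converse and uniqueness.} A $\zeta$-clipped design has $\hat\pi=\hat C=1$ and $\hat B\le c$. Apply Lemma~\ref{lem:comp} to $\Lambda$ on $[s_0,s_1]$, extended by constants. Up to $O(1/T)$, the integrand is $\dot f-G$, where
\[
G=\theta\Big\{\frac c{\sqrt q}(\hat\omega-\sqrt q)^2+2(c-\hat B)\hat\omega\Big\}\ge0 .
\]
With \eqref{eq:zero}, uniformly over designs,
\[
\E F_T(\lambda)\le\ff+s_0+K(1-s_1)-\E\int_{s_0}^{s_1}G\,ds+o(1).
\]
Letting $s_0\to0$ and $s_1\to1$ gives the upper bound in (i).

If $\E F_T(\lambda)\to\ff$, the same inequality gives $\E\int_HG\,ds\to0$ for every compact interval $H\subset(0,1)$. Thus $\hat\omega-\sqrt q\to0$, and then $c-\hat B\to0$, in measure on $H$ times the sample space. For $\zeta=0$ and $\xi=\mathbf e^\top W_t$, we have $c-\hat B=2\E\{|\xi|I(a_t\ne\sign\xi)|\cF_{t-1}\}$. So for every $x>0$,
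\[
\Pp(a_t\ne\sign\xi\,|\cF_{t-1})\le x+(c-\hat B)/(2x).
\]
This proves (iii).

\textbf{Step 5: attainment.} In the variable $u=\sqrt q$, with $\pi=C=1$, the system \eqref{eq:ode} reads
\[
s'=\frac{2u}{\theta_\lambda(1+2Bu+u^2)},\qquad\lambda'=-\frac{2\theta(B+u)}{\theta_\lambda(1+2Bu+u^2)},\qquad f'=\theta(1+Bu)s' .
\]
It is regular at $u=0$. Start from $\Lambda(0)$, with $B=0$ for $s\le\epsilon$ and $B=c$ afterwards. As $\epsilon\to0$, the corresponding initial interval of $u$ shrinks to zero. By continuous dependence, the values at time $s_1$ converge to those of Step 2. (For $\lambda>0$, that solution extends slightly beyond $s=1$.)

Run ARIA with this plan up to $s_1$, and use fair coins afterwards. Apply Proposition~\ref{prop:track}, together with $\partial_\lambda F_T\le1/\lambda$ if $\lambda>0$, or \eqref{eq:zero} if $\lambda=0$. Letting $\epsilon\to0$ and $s_1\to1$ proves the lower bound in (i).

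Let $\tilde W_t=a_tW_t$. The fit \eqref{eq:F} depends only on the $\tilde W_t$. Under ARIA, the conditional law of $(W_t,a_t)$ depends on the past only through $(\tilde W_j)_{j<t}$, and it is invariant under $(W_t,a_t)\mapsto(-W_t,-a_t)$. So the $a_t$ are independent fair signs, independent of $(\tilde W_t)$.

For $\lambda=0$, let $\Pi$ project off the $p$ regressors. An intercept reduces $F_T(0)$ by $(a^\top\Pi\mathbf 1)^2/(T\mathbf 1^\top\Pi\mathbf 1)$. Under ARIA, $a^\top\Pi\mathbf 1=\sum_ta_t\{1+\tilde W_t^\top g_T(0)\}$ has second moment at most $T$. Also $\mathbf 1^\top\Pi\mathbf 1/T\to1-\kappa$ in probability, by rotation invariance. The reduction is $o_p(1)$ and at most one, which completes (i).

\textbf{Step 6: minimax risk.} For the lower bound in (ii), repeat Step 1 of Section~\ref{sec:pf1} with a single $\gamma$ and $m_1=-m_0\equiv\alpha$. Then $\tau_0=2\alpha$, and its normalized posterior variance is $4\sigma^2/\{F_T((1+\eta)\lambda^*)+\sigma^2/M\}$. Jensen's inequality and (i) give the bound.

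For the upper bound, use the pilot and put $\hat\mu=\frac12\sum_z\int\hat m_z\,dP_X$ and $\mu=\frac12\sum_z\int m_z\,dP_X$. Then
\[
a_t\Big\{Y_t-\hat m_{Z_t}(X_t)+\int\hat m_{Z_t}dP_X-\hat\mu\Big\}=\frac{\tau_0}2+\gamma^\top\tilde W_t+a_t\{\tilde\varepsilon_t(Z_t)+\mu-\hat\mu\}.
\]
Given the pilot, the last terms are i.i.d., centered and independent of $(\tilde W_t)$. Their expected variance is $\sigma^2+o(1)$. Estimate $\tau_0/2$ by weighting the left sides with $v_t=(1+\tilde W_t^\top g_T)/(TF_T)$ at the penalty $\lambda^*$. Step 3 of Section~\ref{sec:pf1} bounds the normalized risk by $\{4\sigma^2+o(1)\}\E\{1/F_T(\lambda^*)\}$, with $1/F_T(\lambda^*)$ uniformly integrable. Step 5 above finishes (ii).

\textbf{Step 7: small $\kappa$.} Let $\lambda=0$ and $w=1-\vartheta_\omega(0)$. Every admissible $\omega$ is $O(\kappa)$, and $1-\vartheta(u)=w+2cu\{1+O(\kappa)\}$ uniformly. By \eqref{eq:Qv} and \eqref{eq:Phi},
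\[
\Phi(\omega)=1-w+\int_0^\omega2u\vartheta\,du-2\kappa\int_0^\omega\frac{u\vartheta}{1-\vartheta}\,du=1-w+O(\kappa^2).
\]
Since $w\to0$ at the right end of the range, the maximizer has $w=O(\kappa^2)$. For any such $w$, the equation $1-\vartheta(\omega)=\kappa$ gives $\omega\sim\kappa/(2c)$. The two integrals are then asymptotic to $\omega^2$ and $\omega/(2c)$. So $\Phi(\omega)=1-w-\kappa^2/(4c^2)+o(\kappa^2)$, and maximizing proves (iv). \qed

\subsection{Proof of Theorem~\ref{thm:role}}

\textbf{Blind designs.} A constant rule has $B=0$ and $C=\pi$. Then $\dot\lambda=-\theta\dot n$, so $\theta$ is constant along the trajectory by \eqref{eq:thb}. Hence $f_z(1)=n_z(1)\theta(\lambda_z^*,n_z(1))$, with $n_0(1)+n_1(1)=1$. The proof of Theorem~\ref{thm:main}(i), restricted to such plans, gives the limit $V^{\rm bl}$.

By \eqref{eq:thb}, in either arm,
\begin{equation}\label{eq:bl}
\frac{\sigma^2}{\pi\theta(\lambda^*,\pi)}=\frac1\pi\Big(\sigma^2+\frac{r^2\lambda^*}{\lambda^*+\pi\theta}\Big)\in\Big[\frac{\sigma_Y^2}\pi-\frac{r^2}{\lambda^*},\ \frac{\sigma_Y^2}\pi\Big].
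\end{equation}
This proves the first claim of (iii). It also keeps the minimizing $\pi_z$ above $\sigma_z^2/V^\emptyset$. For such $\pi$, as $\kappa\to0$,
\[
\pi\theta=\pi-\kappa+\frac{\kappa\lambda^*}{\lambda^*+\pi\theta}=\pi-\kappa+O(\kappa^2).
\]
Therefore $V^{\rm bl}=V^*/(1-2\kappa)+O(\kappa^2)$, which is the first claim of (ii).

\textbf{Upper bounds on $V$.} Fix positive $\pi_0,\pi_1$ with sum one, and let $\underline\pi=\pi_0\wedge\pi_1$. The rule $\psi=\pi_1+\underline\pi\sign(\xi_1-\xi_0)$ has $C_z=\pi_z$ and $B_z=\pi_zc^{(z)}$, where $c^{(z)}=c_0\underline\pi/(\sqrt2\,\pi_z)$. Dividing $n,\lambda,f$ and $\kappa$ by $\pi_z$ turns \eqref{eq:ode} into the system of Model II with $c=c^{(z)}$. Precede this rule by a short constant interval, as in Step 5 above, and use \eqref{eq:anyplan}. This gives
\begin{equation}\label{eq:Vup}
V\le\sum_z\frac{\sigma_z^2}{\pi_z\,\ff_{c^{(z)}}(\kappa/\pi_z,\lambda_z^*/\pi_z)} .
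\end{equation}
By Theorem~\ref{thm:shared}(i), $\ff_c$ is nondecreasing in $\lambda$. Taking $\pi_z\propto\sigma_z$ and using Theorem~\ref{thm:shared}(iv) gives $V-V^*=O(\kappa^2)$.

Next insert $\omega=\delta(1-\theta_*)$ into \eqref{eq:ff}, with $\delta=1/(6\vee\sqrt{6\kappa})$. Then $\vartheta-\theta_*\le3c\omega\theta_*\le(1-\theta_*)/2$. So the subtracted term is at most $6\kappa\delta^2c\omega\theta_*\le c\omega\theta_*$. Hence $\ff_c\ge\theta_*\{1+c\delta(1-\theta_*)\}$, and
\begin{equation}\label{eq:gain}
1/\ff_c-1\le(1-c\delta/2)(1/\theta_*-1).
\end{equation}
In \eqref{eq:Vup}, arm $z$ has $\theta_*=\theta(\lambda_z^*,\pi_z)$. Using the blind minimizer for $\pi_z$ gives $V<V^{\rm bl}$, which completes (i). Using $\pi_z\propto\sigma_{Y,z}$, with \eqref{eq:bl} and \eqref{eq:gain}, gives $V\le V^\emptyset-(r_0^2+r_1^2)/K$ for small $r$.

\textbf{Lower bounds on $V$.} Every plan has $f_0(1)+f_1(1)\le1$, by Proposition~\ref{prop:track} and \eqref{eq:alg}. Also $\sum_z\sigma_z^2/f_z\ge V^*/(f_0+f_1)$ by the Cauchy--Schwarz inequality. Thus $V^\emptyset-V\le V^\emptyset-V^*=O(r_0^2+r_1^2)$, which completes (iii).

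Finally, let $\kappa\le1$. For any design put $k_t=\E\sum_z\|b_{z,t}\|^2$. Expanding the squares and using Cauchy--Schwarz,
\[
k_t\ge k_{t-1}+T^{-1}(\kappa_T-2\sqrt{k_{t-1}}),\qquad\kappa_T=T^{-1}\E\min_z\|W_t(z)\|^2\to\kappa .
\]
Below $\kappa^2/16$, each increment is at least $\{\kappa/2+o(1)\}/T$. The sequence is bounded because $\|b_{z,t}\|^2\le\|A_{z,t}\|$, so each decrement is $O(1/T)$. Hence $\liminf k_T\ge\kappa^2/16$.

By (G2), $\|A_{z,T}\|\le5$ outside an event of exponentially small probability. Then \eqref{eq:alg} gives
\[
\E\Big\{1-\sum_zF_{z,T}(\lambda_z^*)\Big\}\ge\frac{k_T-o(1)}{5+\max_z\lambda_z^*} .
\]
Apply this to ARIA. For small $\kappa$, every plan in \eqref{eq:V} has $f_0(1)+f_1(1)\le1-\kappa^2/96$. So $V-V^*\ge\kappa^2V^*/96$, which completes (ii). \qed

\end{document}
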